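# Minimax-Optimal Contextual Dueling Bandits under Unknown Linear Stochastic Transitivity Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual dueling bandits with $n$ arms, $d$-dimensional features and $T$ rounds, where preferences follow a linear stochastic transitivity model with comparison function $F$. Earlier algorithms with regret $\tilde O(\sqrt{dT})$ must be given $F$. We construct a polynomial-time algorithm that does not know $F$, needs no diversity of the contexts, and has expected average regret at most an absolute constant times
$$\frac{1}{F'(0)}\sqrt{dT\,\min\{\log n,d\}\,\log T},$$
plus a term polylogarithmic in $T$. We prove a matching lower bound for the weak regret of learners that do know $F$. For $d\ge2$ and $3\le n\le T^{O(1)}$, the two bounds agree up to a constant factor once $T\ge d^{2+\varepsilon}$ is large enough.

## 1 Introduction

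In a contextual dueling bandit problem, a learner repeatedly selects two arms described by feature vectors and observes which one is preferred. Bengs, Saha and Hüllermeier (2022) model the winning probability as a comparison function $F$ of a linear utility difference. They bound the regret of CoLSTIM by $O(d\sqrt T\log T)$ and that of Sup-CoLSTIM by $O(\sqrt{dT\log n}\log^{3/2}T)$. Their lower bound for the weak regret is $\Omega(\sqrt{dT})$.

Both upper bounds assume that $F$ is known and that the contexts of each round span $\mathbb R^d$. They scale with $1/\mu$, where $\mu$ is the smallest relevant slope of $F$, and they use an initial phase of at least order $d^2$ rounds. Learning $F$ and relaxing the spanning condition are left open in that paper. We address both questions and close the gap between the bounds.

### Our Contributions

**(1). The optimal rate without knowing the model.** Our algorithm attains the rate in the abstract with an additive term $\tilde O(d^2)$ (Theorem 3.2). Compared with Sup-CoLSTIM, it needs neither $F$ nor the spanning condition. Its leading term is smaller by a factor $\log T$ and has $F'(0)$ in place of $\mu$.

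**(2). A subquadratic additive term.** A refinement reduces the additive term to $\tilde O(d^{3/2}\log n)$, still in polynomial time and without knowing $F$ (Theorem 3.3). An additive $d^2$ exceeds $\sqrt{dT}$ until $T=d^3$, so this is a polynomial improvement for $d^2\le T\ll d^3$ and polynomially many arms.

**(3). A matching lower bound.** We gain a factor $\sqrt{\min\{\log n,d\}\log T}$ in the weak regret lower bound, for every admissible $F$ and every $n\ge3$ (Theorem 3.1). Thus weak and average regret have the same minimax order, whether or not $F$ is known (Corollary 3.4).

**Outline.** Section 2 describes the model and Section 3 gives the algorithms and results. Sections 4 and 5 discuss related work and open questions. The proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|x\|_M^2=x^\top Mx$, and
$$\Lambda=\log T,\qquad \ell=\min\{\log n,d\}.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. The number $[q]_{a,K}$ is obtained by clipping $q$ to $[-a,a]$ and rounding towards zero to a multiple of $1/K$. Hence
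$$|[q]_{a,K}-p|\le|q-p|+1/K\quad\text{whenever }|p|\le a.\tag{1}$$

## 2 Linear Stochastic Transitivity

An arm of utility $u_i$ beats an arm of utility $u_j$ with probability $F(u_i-u_j)$, where $F$ is a distribution function with $F(u)+F(-u)=1$. Our utilities lie in $[-1,1]$. We normalize by setting
$$\gamma=2F'(0),\qquad g(u)=2F(u/\gamma)-1\quad(|u|\le2\gamma).$$
Then $g$ is odd and $g'(0)=1$. We make one assumption, with a parameter $\kappa\ge2$.

**(B)** Both $\gamma$ and $g'$ take values in $[1/\kappa,\kappa]$, and $g'$ is $\kappa$-Lipschitz.

Assumption (A2) of Bengs et al. implies that $F'$ is $L$-Lipschitz and at least $\mu$ on $[-2,2]$. An $L$-Lipschitz density is at most $\sqrt L$, so (A2) implies (B) with $\kappa=(1+L)/\mu^2$.

**Examples.** Assumption (B) covers the Bradley–Terry–Luce model, the Thurstone–Mosteller model and exponential noise of rate $\lambda$. Their values of $F'(0)$ are $1/4$, $1/(2\sqrt\pi)$ and $\lambda/2$.

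**The inverse function.** Extend $g$ to $\mathbb R$ along its tangents at $\pm2\gamma$. Put $\psi=g^{-1}$ and $\chi(p)=p-\psi(p)$. Then $g$ and $\psi$ are $\kappa$-Lipschitz, and $\psi'$ is $\kappa^4$-Lipschitz. Since $|g'(u)-1|\le\kappa|u|$, for every $a\le1/(4\kappa)$ we have
$$|\psi(p)|\le2|p|\quad\text{and}\quad|\chi'(p)|\le4\kappa a\qquad(|p|\le a).\tag{2}$$

## 3 Contextual Dueling Bandits

### 3.1 Problem Setting

Let $n\ge2$ and $T\ge3$. An instance consists of a weight vector $\theta^*$ and contexts $x_{t,i}$, $t\in[T]$, $i\in[n]$, all in the Euclidean unit ball of $\mathbb R^d$. The contexts are arbitrary but fixed before play, as in earlier stage-wise analyses.

In round $t$ the learner sees $x_{t,1},\dots,x_{t,n}$ and chooses $(i_t,j_t)\in[n]^2$. Write $z_{t,i,j}=x_{t,i}-x_{t,j}$. The learner observes $y_t\in\{-1,1\}$ with conditional mean $p(z_{t,i_t,j_t})$, where
$$p(z)=2F(\langle z,\theta^*\rangle)-1=g(\langle z,\vartheta\rangle),\qquad\vartheta=\gamma\theta^*.$$
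We call $\langle x_{t,i},\vartheta\rangle$ the *scaled utility* of arm $i$. With the gaps $\Delta_{t,i}=\max_j\langle z_{t,j,i},\theta^*\rangle$, the average and weak regrets are
$$R_T^a=\sum_{t=1}^T\frac{\Delta_{t,i_t}+\Delta_{t,j_t}}2,\qquad R_T^w=\sum_{t=1}^T\min\{\Delta_{t,i_t},\Delta_{t,j_t}\}\le R_T^a.$$

**Theorem 3.1.** *Let $F$ satisfy (B), and let $d\ge2$, $n\ge3$ and $T\ge1000\kappa^2d^2$. For every learner, even one that knows $F$, there is an instance with*
$$\mathbb E R_T^w\ge\frac c{F'(0)}\sqrt{dT\ell\,\log\frac{T}{\kappa^2d^2}}.$$

The conditions on $d$ and $n$ are necessary, since zero weak regret is attainable when $d=1$ or $n=2$.

### 3.2 Stage-wise Elimination with Calibrated Forecasts

Among nearly optimal arms, the mean of $y_t$ is nearly linear in the contrast $z$. This suggests least squares, which needs no knowledge of $F$. However, least squares can amplify the nonlinear remainder by a factor $\sqrt d$.

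We therefore use the exact identity
$$p(z)=\langle z,\vartheta\rangle+\chi(p(z)).$$
The remainder depends on the single number $p(z)$. If that number can be forecast, the remainder can be absorbed by additional regressors.

The algorithm has two parameters, an integer $H$ and an accuracy $\epsilon_0$. Put $K=dH^2$. If $T<dH^3$, the learner plays arbitrarily.

**Calibrated forecaster.** For $q\in[-2,2]$, let $\phi(q)\in\mathbb R^{4K+1}$ be its vector of linear interpolation weights on the grid $K^{-1}\mathbb Z\cap[-2,2]$. Put $\Phi(z,q)=(z,-\phi(q))$. The forecaster keeps a matrix $V$ and a vector $\Xi$, initially $I$ and $0$.

Its forecast $Q(z)$ is the smallest zero of the piecewise linear function $q\mapsto\Phi(z,q)^\top V^{-1}\Xi$. If this function is everywhere positive then $Q(z)=2$, and if it is everywhere negative then $Q(z)=-2$.

To *train* on $(z,\tilde y)$ with $|\tilde y|\le2$, set $q=Q(z)$ and $\Phi=\Phi(z,q)$. Then add $\Phi\Phi^\top$ to $V$ and $(\tilde y-q)\Phi$ to $\Xi$.

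**Basic screening.** This routine has its own forecaster. Suppose some contrast $z=z_{t,i,j}$ satisfies $\|\Phi(z,Q(z))\|_{V^{-1}}^2>1/(HK)$. Then the routine plays $(i,j)$, trains on $(z,y_t)$ and ends the round. Otherwise it hands over
$$A=\{i:\ Q(z_{t,i,j})\ge-\epsilon_0\text{ for all }j\in[n]\},$$
or $[n]$ if this set is empty. Here and below, choices among eligible arms or pairs are lexicographic.

**Stages.** Put $\epsilon_s=2^{-s}\epsilon_0$, and let $S$ be the least $s\ge1$ with $\epsilon_s\le\sqrt{d\ell\Lambda/T}$. For $s\in[S]$ define
$$a_s=16\sqrt\Lambda\,\epsilon_s,\qquad D_s=d+2\lfloor Ka_s\rfloor+1,\qquad\ell_s=\min\{\log n,D_s\},$$
$$h_s=\min\Big\{\frac1{HK},\ \frac{\epsilon_s^2}{64(\ell_s+S-s+1)}\Big\}.$$
Stage $s$ has its own forecaster $Q_s$ and a list of stored pairs $(v_r,y_r)\in\mathbb R^{D_s}\times\{\pm1\}$. Its Gram matrix is $M_s=T^{-1}I+\sum_rv_rv_r^\top$. The last $D_s-d$ coordinates are indexed by the possible values $x$ of $[\,\cdot\,]_{a_s,K}$, with unit vectors $e_x$.

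> **Algorithm 1 (SupCal), round $t$**
>
> 1. Run the screening. It either ends the round or hands over a set $A$.
> 2. For $s=1,\dots,S$:
>    - Let $o=\min A$. For $i\in A$, put $v_i=(z_{t,i,o},e_x)$ with $x=[Q_s(z_{t,i,o})]_{a_s,K}$.
>    - If some $\|v_i\|^2_{M_s^{-1}}>h_s$, play $(i,o)$ and toss a fair coin $B\in\{0,1\}$. Train $Q_s$ on $(z_{t,i,o},2By_t)$. If $B=0$, store $(v_i,y_t)$. End the round.
>    - Otherwise put $\hat u_i=v_i^\top M_s^{-1}\sum_rv_ry_r$, and replace $A$ by $\{i\in A:\hat u_i\ge\max_{j\in A}\hat u_j-2\epsilon_s\}$.
> 3. Play an arm of $A$ against itself.

The coin ensures that the regressors of a stage never depend on the outcomes stored in that stage.

#### 3.2.1 Optimality

Let $C_0$ be a sufficiently large absolute constant.

**Theorem 3.2.** *Run SupCal with the basic screening, $H=\lceil C_0\kappa^6\Lambda^4\rceil$ and $\epsilon_0=2^{-12}/(\kappa\Lambda)$. For every $F$ satisfying (B) and every instance,*
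$$\mathbb E R_T^a\le\frac C{F'(0)}\sqrt{dT\ell\log T}+(\kappa\log T)^C\,d^2.$$

#### 3.2.2 Refined Screening

The basic screening spends about $d^2$ duels certifying its forecasts in about $d$ dimensions. To save duels, we first eliminate $\vartheta$ by a debiased regression and then certify in the much smaller space of values of $\psi$ and $\psi'$. The remaining bias is quadratic in the forecast errors, so we need to control their fourth powers. This can be done with no dependence on $d$.

**Quartic Forecasting Lemma.** *There is a randomized polynomial-time online procedure, with inputs $\kappa$ and $T\ge C$, that has the following property under (B). Let $z_1,\dots,z_m$ be deterministic, with $m\le T$ and $\|z_r\|\le2$. Let $y_r\in\{\pm1\}$ be independent with means $p(z_r)$. The procedure outputs $q_r\in[-1,1]$ before seeing $y_r$, and with probability at least $1-T^{-2}$,*
$$\sum_{r\le m}(q_r-p(z_r))^4\le e^{\kappa^C}\Lambda^3.$$

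The refined screening passes $A=[n]$ through levels of accuracy $\alpha=\frac12,\frac14,\dots$, ending with the first $\alpha\le\epsilon_0$. It hands over the set that remains. Within one level, put
$$\Gamma=\lceil\sqrt d\,\rceil H^2,\qquad\tau^2=\frac\alpha{H\Gamma},\qquad\bar q=[q]_{4\alpha,\Gamma}.$$
Let $k$ be the number of possible values of $\bar q$. Index the unit vectors of $\mathbb R^{2k}$ as $e_x,e'_x$ by these values.

Each level has its own quartic forecaster, its own calibrated forecaster $Q$, and matrices $M$ and $N$, initially $I_d$ and $I_{2k}$. It acts on the contrasts $z$ of pairs in $A$ as follows.

> **Algorithm 2 (one level of the refined screening)**
>
> 1. If some $\|z\|^2_{M^{-1}}>\tau^2/\ell$, obtain the quartic forecast $q$ for $z$, play that pair and give $y_t$ to the quartic forecaster. Store $(z,\bar q,y_t)$, add $zz^\top$ to $M$ and end the round.
> 2. From the stored triples $(z_r,x_r,y_r)$, form
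> $$X(z)=\sum_r(z^\top M^{-1}z_r)\big(e_{x_r}+(y_r-x_r)e'_{x_r}\big)-e_{\overline{Q(z)}}.$$
> If some $\|X(z)\|^2_{N^{-1}}>\alpha^2/(HK)$, play that pair, add $X(z)X(z)^\top$ to $N$, train $Q$ on $(z,y_t)$ and end the round.
> 3. Replace $A$ by $\{i\in A:\overline{Q(z_{t,i,j})}\ge-\alpha\text{ for all }j\in A\}$, unless this set is empty.

**Theorem 3.3.** *Run SupCal with the refined screening, $H=\lceil e^{\kappa^{C_0}}\Lambda^4\rceil$ and $\epsilon_0=2^{-12}/(\kappa\Lambda\sqrt d)$. For every $F$ satisfying (B) and every instance,*
$$\mathbb E R_T^a\le\frac C{F'(0)}\sqrt{dT\ell\log T}+e^{\kappa^C}(\log T)^C\,d^{3/2}\ell.$$

The input $\kappa$ affects only the additive terms, so it too can be removed.

**Corollary 3.4.** *There is a polynomial-time learner with inputs $d,n,T$ alone that has the following property. Let $F$ satisfy (B) for some $\kappa$, and let $\nu\in(0,1)$. There is $T_0(F,\nu)$ such that, whenever*
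$$d\ge2,\quad n\ge3,\quad T\ge T_0(F,\nu),\quad T^{1-\nu}\ge d^2\min\{\ell,d/\ell\},$$
*its expected average regret on every instance is at most $C\sqrt{dT\ell\log T}/F'(0)$. In the same range, every learner that knows $F$ has expected weak regret at least $c\sqrt{\nu\,dT\ell\log T}/F'(0)$ on some instance.*

#### 3.2.3 Computational Aspects

No likelihood is maximized. The algorithms use rank-one matrix updates, zeros of piecewise linear functions, and kernel gradient steps (Appendix C.1). Since $K\le T$ whenever they are run, the number of arithmetic operations is polynomial in $d$, $n$ and $T$. The constants are large, and we make no claim about practical performance.

## 4 Related Work

The closest works are Saha (2021), for the Bradley–Terry–Luce model, and Bengs et al. (2022). Both use the stage-wise method of Auer (2002), as we do. Later work on contextual dueling bandits treats variance adaptivity (Di et al., 2024), Thompson sampling (Li, Zhao and Gu, 2024) and saturation of the link (Zhang et al., 2026). These papers assume a known link and do not target the finite-arm rate $\sqrt{dT\log n}$. We know of no earlier algorithm that attains this rate, even up to logarithms, with an unknown comparison function.

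For known generalized linear rewards, the finite-arm rate is studied by Li, Lu and Zhou (2017) and Jun et al. (2021). Bae and Lee (2026) remove context diversity in the logistic case. For linear rewards, Li, Wang and Zhou (2019) prove a lower bound $\Omega(\sqrt{dT\log n\log T})$ and match it up to iterated logarithms. Theorem 3.1 adapts their multiscale construction, using three choices per coordinate so that two arms cannot cover all of them. Allowing later stages to fail more often is related to their variable confidence levels, and is the device that Wang (2026) uses for fixed action sets. Jin (2026) shows that the finite-arm rate fails in linear bandits with adaptively chosen contexts.

Several of our tools have earlier origins. The calibrated forecaster is a form of defensive forecasting (Vovk, Takemura and Shafer, 2005). Its analysis uses the inverse-link argument behind the Isotron (Kalai and Sastry, 2009). Nuisance regressors, first-order debiasing and sample splitting come from semiparametric statistics (Robinson, 1988; Chernozhukov et al., 2018). The quartic forecaster uses the selection rule of Lepski (1990) and a kernel representation of polynomial approximations (Shalev-Shwartz, Shamir and Sridharan, 2011).

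## 5 Conclusion and Future Work

In the range of Corollary 3.4, the minimax regret depends on the comparison function only through $F'(0)$, up to constants, and one learner attains it for all comparison functions. We have not determined the rate for shorter horizons. It also remains open whether the additive term in Theorem 3.3 can be made polynomial in $\kappa$ in polynomial time.

## References

- P. Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- S. Bae, D. Lee (2026). Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161.
- V. Bengs, A. Saha, E. Hüllermeier (2022). Stochastic contextual dueling bandits under linear stochastic transitivity models. *ICML*.
- V. Chernozhukov et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*.
- Q. Di, T. Jin, Y. Wu, H. Zhao, F. Farnoud, Q. Gu (2024). Variance-aware regret bounds for stochastic contextual dueling bandits. *ICLR*.
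- T. Jin (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- K.-S. Jun, L. Jain, B. Mason, H. Nassif (2021). Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*.
- A. Kalai, R. Sastry (2009). The Isotron algorithm: high-dimensional isotonic regression. *COLT*.
- O. Lepski (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*
- L. Li, Y. Lu, D. Zhou (2017). Provably optimal algorithms for generalized linear contextual bandits. *ICML*.
- X. Li, H. Zhao, Q. Gu (2024). Feel-good Thompson sampling for contextual dueling bandits. *ICML*.
- Y. Li, Y. Wang, Y. Zhou (2019). Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*.
- P. Robinson (1988). Root-N-consistent semiparametric regression. *Econometrica*.
- A. Saha (2021). Optimal algorithms for stochastic contextual preference bandits. *NeurIPS*.
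- S. Shalev-Shwartz, O. Shamir, K. Sridharan (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*
- V. Vovk, A. Takemura, G. Shafer (2005). Defensive forecasting. *AISTATS*.
- K. Wang (2026). Arm elimination is optimal for linear bandits. arXiv:2612.23457.
- C. Zhang, X. Li, Q. Di, W. Zhang, Q. Gu (2026). Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011.

## A Lower Bound: Proof of Theorem 3.1

**Parameters.** Put
$$k=\min\{\lfloor\log_3n\rfloor,d-1\},\quad b=\Big\lfloor\frac{d-1}k\Big\rfloor,\quad R=\Big\lfloor\log_{1000}\frac T{\kappa^2d^2}\Big\rfloor,\quad m=\Big\lfloor\frac T{Rb}\Big\rfloor,\quad\Delta=\frac1{100\sqrt m}.$$
Then $k\ge\ell/3$, $d/4\le kb\le d$, $R\ge1$ and $m\ge T/(2Rb)$. Since $R\,100^R\le T/(\kappa d)^2$,
$$10^R\kappa\Delta\sqrt{dk}\le1/50.\tag{3}$$

**Instances.** Number the coordinates from $0$, and split $1,\dots,kb$ into $b$ blocks of size $k$. Draw independent uniform digits $\sigma_{j,r}\in\{-1,0,1\}$ for $j\in[kb]$ and $r\in[R]$. With $\delta_r=10^{-r}/\sqrt d$, define
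$$\theta_0^*=\tfrac12,\qquad\theta_j^*=\sum_{r\le R}\sigma_{j,r}\delta_r,\qquad c_{j,r}=\sum_{r'<r}\sigma_{j,r'}\delta_{r'}.$$
Any remaining coordinates are zero. Both $|\theta_j^*|$ and $|c_{j,r}|$ are at most $1/(9\sqrt d)$ for $j\ge1$, so $\|\theta^*\|\le1$.

For $r=1,\dots,R$ in order, devote $m$ rounds to each block $J$. In these rounds the arms are indexed by $a\in\{-1,0,1\}^J$ and have contexts
$$x_a=\frac\Delta\gamma\Big(\sum_{j\in J}a_j\frac{e_j-2c_{j,r}e_0}{\delta_r}-\|a\|^2e_0\Big).$$
Duplicate arms to reach $n$, and use zero contexts in any leftover rounds. By (3), $\|x_a\|\le3\cdot10^R\kappa\Delta\sqrt{dk}\le1$.

Put $\omega_j=(\theta_j^*-c_{j,r})/\delta_r$, so that $|\omega_j-\sigma_{j,r}|\le1/9$. The scaled utility of arm $a$ is
$$\frac\Delta2\sum_{j\in J}\big(\omega_j^2-(\omega_j-a_j)^2\big).$$
Hence the best arm is $\sigma=(\sigma_{j,r})_{j\in J}$, and each wrong digit costs at least $\Delta/3$ in scaled utility.

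All scaled utility differences are at most $4k\Delta\le1/(100\kappa)$ in absolute value. On this range $g'\le2$ and $|g|\le1/2$. The KL divergence between outcomes with scaled differences $u$ and $u'$ is therefore at most
$$\frac{(g(u)-g(u'))^2}{1-g(u')^2}\le6(u-u')^2.$$

**Information.** Fix a round devoted to $(r,J)$, and condition on all digits other than $\sigma$. This fixes all contexts up to that round. Let $\mathcal H$ be the history, including the current pair.

Changing one digit $\sigma_{j,r}$ affects only the past rounds devoted to $(r',J)$ with $r'\le r$. There it changes a scaled utility difference by at most $4\Delta10^{r'-r}$. By the chain rule, the two laws of $\mathcal H$ have KL divergence at most
$$96m\Delta^2\sum_{i\ge0}100^{-i}\le1/100.$$
Independence of the digits and convexity of the divergence give
$$I(\sigma;\mathcal H)\le\sum_{j\in J}I\big(\sigma_{j,r};\mathcal H\mid(\sigma_{j',r})_{j'\ne j}\big)\le k/100.$$

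**Regret.** Let $W$ be the smaller of the Hamming distances from $\sigma$ to the two played arms. If $\sigma$ and $\mathcal H$ were independent, we would have $\mathbb E16^{-W}\le2(3/8)^k\le(3/4)^k$.

Apply the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$ to the joint law and the product law, with $f=-W\log16$. It gives
$$\mathbb EW\ge\frac{k\log(4/3)-k/100}{\log16}\ge\frac k{11}.$$
The weak regret of the round is at least $\Delta W/(3\gamma)$. Summing over the $Rbm\ge T/2$ rounds,
$$\mathbb ER_T^w\ge\frac{Tk\Delta}{66\gamma}\ge\frac c\gamma\sqrt{TR\,k\cdot kb}\ge\frac c\gamma\sqrt{dT\ell R}.$$
Some realization of the digits attains this average. ∎

## B Proofs of Regret Upper Bounds for SupCal

If $T<dH^3$, then $R_T^a\le2T$ proves Theorems 3.2 and 3.3. We therefore assume $T\ge dH^3$. In particular, $T$ exceeds any given absolute constant, and $S\le\Lambda$. Whenever we take $C_0$ large to absorb a constant $C$, that constant does not depend on $C_0$.

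**Randomness.** Give each component (the basic screening, a screening level, or a stage) its own independent sequences of coins and uniform variables. Generate the outcome of each duel from the next unused uniform variable of the component that plays it. A stage has two such sequences, one for $B=0$ and one for $B=1$. This does not change the law of the interaction. A component changes its state only in rounds that it ends, so its behavior never depends on the randomness of later components.

### B.1 Proof of Theorem 3.2

The *diameter* of a set of arms is the range of their scaled utilities. A screening is *valid* if, with probability at least $1-1/T$, every set it hands over contains a best arm and has diameter at most $4\epsilon_0$. The following result is proved in Section B.3.

**Theorem B.1.** *Let $H\ge C_0\kappa^6\Lambda^4$ and $\epsilon_0\le2^{-12}/(\kappa\Lambda)$, and let the screening be valid. The rounds it hands over have total expected average regret at most*
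$$\frac C\gamma\sqrt{dT\ell\Lambda}+H^C\big(\epsilon_0d^2+d\ell/\epsilon_0\big).$$

*Proof of Theorem 3.2.* The vectors $\Phi$ have dimension at most $6K$. By Lemma B.2 below, the basic screening plays at most $36K^2H\Lambda$ duels, each with regret at most $2$.

By Lemma B.4, with probability at least $1-T^{-2}$ we have $\|w^\circ\|_V^2\le C\kappa^2K\Lambda$ at all times. In a round that is handed over, (4) then shows that every contrast satisfies
$$|Q(z)-p(z)|\le\frac{\kappa\|w^\circ\|_V}{\sqrt{HK}}+\frac1K\le C\kappa^2\sqrt{\Lambda/H}+\frac1K\le\epsilon_0.$$
Thus a best arm is retained, and each retained arm has $g(\gamma\Delta_{t,i})\le2\epsilon_0$. By (2), $\gamma\Delta_{t,i}\le4\epsilon_0$. The screening is valid, and Theorem B.1 with $\ell\le d$ finishes the proof. ∎

### B.2 Technical Lemmas

The first two lemmas are standard.

**Lemma B.2.** *Start from $M=\lambda I_D$ and add at most $T$ matrices $vv^\top$. Suppose each $v$ satisfies $\|v\|^2\le25\lambda T$ and, just before it is added, $\|v\|^2_{M^{-1}}>h$, where $h\le1$. Then there are at most $6D\Lambda/h$ additions.*

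*Proof.* Each addition multiplies $\det M$ by at least $1+h\ge e^{h/2}$. On the other hand, $\det(M/\lambda)\le(1+25T^2)^D\le T^{3D}$. ∎

**Lemma B.3.** *Let $v_r\in\mathbb R^D$ be deterministic and $M=\lambda I+\sum_rv_rv_r^\top$. Let $\mathcal V$ be a deterministic set of at most $n'$ vectors with $\|v\|_{M^{-1}}^2\le h$, where $n'\ge2$. Put $c_r(v)=v^\top M^{-1}v_r$. Then for $v\in\mathcal V$ and $w\in\mathbb R^D$,*
$$\sum_rc_r(v)^2\le h,\qquad\Big|\sum_rc_r(v)\langle v_r,w\rangle-\langle v,w\rangle\Big|\le\sqrt{\lambda h}\,\|w\|.$$
*If $\xi_r$ are martingale differences with conditional ranges of length at most $2\sigma$, then for $x\ge0$,*
$$\mathbb P\Big(\max_{v\in\mathcal V}\Big|\sum_rc_r(v)\xi_r\Big|>4\sigma\sqrt{h(\min\{\log n',D\}+x)}\Big)\le e^{-x}.$$

*Proof.* The first bound follows from $\sum_rv_rv_r^\top\preceq M$. The second expression equals $\lambda|v^\top M^{-1}w|$, which is bounded by Cauchy–Schwarz.

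The Azuma–Hoeffding inequality and a union bound over $\mathcal V$ give the tail bound with threshold $\sigma\sqrt{2h(\log(2n')+x)}$. Alternatively, bound $\|M^{-1/2}\sum_rv_r\xi_r\|$ using a $1/2$-net of the sphere with at most $5^D$ points. This gives the threshold $2\sigma\sqrt{2h(D\log5+x)}$. The smaller threshold is at most the stated one. ∎

**Lemma B.4.** *Let $w^\circ$ consist of $\vartheta$ followed by the values of $\psi$ on the forecaster's grid. For all $\|z\|\le2$ and $|q|\le2$,*
$$|q-p(z)|\le\kappa|\langle w^\circ,\Phi(z,q)\rangle|+1/K.\tag{4}$$
*Train a calibrated forecaster on adaptively chosen contrasts $z_r$, with labels of conditional mean $p_r=p(z_r)$, and let $q_r$ be its forecasts. With probability at least $1-T^{-2}$, after every number $m\le T$ of steps,*
$$\|w^\circ\|_V^2\le C\kappa^2\Big(K\Lambda+\frac m{K^2}\Big),\qquad\sum_{r\le m}(q_r-p_r)^2\le C\kappa^4\Big(K\Lambda+\frac m{K^2}\Big).$$

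*Proof.* The interpolant of $\psi$ at $q$ equals $\psi(q')$ for some $q'$ with $|q'-q|\le1/K$. Thus $f=\langle w^\circ,\Phi(z,q)\rangle$ equals $\psi(p(z))-\psi(q')$. The slope bounds on $\psi$ give (4), and also
$$f\cdot(p(z)-q)\ge f^2/\kappa-|f|/K.\tag{5}$$

The choice of $q_r$ ensures that $(\tilde y_r-q_r)\Phi_r^\top V_{r-1}^{-1}\Xi_{r-1}\le0$. Moreover, $V_r^{-1}\Phi_r$ is a positive multiple of $V_{r-1}^{-1}\Phi_r$. Expanding the square gives
$$\|\Xi_r\|_{V_r^{-1}}^2\le\|\Xi_{r-1}\|_{V_{r-1}^{-1}}^2+16\|\Phi_r\|_{V_r^{-1}}^2.$$
We have $\|\Phi_r\|_{V_r^{-1}}^2\le\log(\det V_r/\det V_{r-1})$ and $\|\Phi_r\|^2\le5$. Hence $\|\Xi_m\|_{V_m^{-1}}^2\le CK\Lambda$.

Put $f_r=\langle w^\circ,\Phi_r\rangle$ and $\xi_r=\tilde y_r-p_r$. By Hoeffding's lemma, $\exp(-\lambda\sum f_r\xi_r-2\lambda^2\sum f_r^2)$ is a supermartingale. Take $\lambda=1/(4\kappa)$. By the maximal inequality, with probability at least $1-T^{-2}$, for all $m$,
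$$\sum_{r\le m}f_r\xi_r\ge-\frac1{2\kappa}\sum_{r\le m}f_r^2-8\kappa\Lambda.$$
Let $W^2=\|w^\circ\|_{V_m}^2=\|w^\circ\|^2+\sum_rf_r^2$. Together with (5), we obtain
$$CW\sqrt{K\Lambda}\ge\langle w^\circ,\Xi_m\rangle\ge\frac{W^2-\|w^\circ\|^2}{2\kappa}-\frac{W\sqrt m}K-8\kappa\Lambda.$$
Since $\|w^\circ\|^2\le21\kappa^2K$, solving for $W$ proves the first bound. The second follows from (4). ∎

### B.3 Proof of Theorem B.1

Write $j_s=S-s+1$. For a stored pair with contrast $z_r$, put $p_r=p(z_r)$ and $\xi_r=y_r-p_r$.

**Noise.** Condition on the randomness of the screening and the earlier stages, on the coins of stage $s$, and on its uniform sequence for $B=1$. This determines all active sets entering stage $s$, all its forecasts and regressors, and the rounds in which it plays or stores. Its stored errors $\xi_r$ remain independent and centered.

If round $t$ passes stage $s$, let
$$Z_{t,s}=\max_{i\in A}\Big|v_i^\top M_s^{-1}\sum_rv_r\xi_r\Big|,$$
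where $A$ is the set entering the stage. Otherwise let $Z_{t,s}=0$. Lemma B.3 with $x=j_s\lambda^2$ gives
$$\mathbb P(Z_{t,s}>\lambda\epsilon_s/2)\le e^{-j_s\lambda^2}\qquad(\lambda\ge1).\tag{6}$$
Put $\bar Z_{t,s}=Z_{t,s}\mathbf 1\{Z_{t,s}>\epsilon_s/2\}$. Integrating (6) yields
$$\sum_s\mathbb E\bar Z_{t,s}\le\sum_s\epsilon_se^{-j_s}\le2\epsilon_S.\tag{7}$$

**Number of duels.** By Lemma B.2, stage $s$ stores at most $6D_s\Lambda/h_s$ pairs. Among its first $m$ coins, the probability of at most $m/4$ zeros is at most $e^{-m/8}$. So, except with probability $T^{-3}$, its number of duels satisfies
$$m_s\le24D_s\Lambda/h_s.\tag{8}$$

Let $\mathcal E$ be the event that the screening succeeds, that (8) and Lemma B.4 hold in every stage, and that $Z_{t,s}\le\sqrt\Lambda\epsilon_s$ for all $t,s$. Then $\mathbb P(\mathcal E^c)\le2/T$.

**Bias.** We show by induction on $s$ that on $\mathcal E$:

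- (a) every set entering stage $s$ has diameter at most $10\sqrt\Lambda\epsilon_s$;
- (b) all scores of stage $s$ satisfy $|\hat u_i-\langle z_{t,i,o},\vartheta\rangle|\le\epsilon_s/2+Z_{t,s}$.

Validity gives (a) for $s=1$. Assume (a) for stage $s$. Since $g'\le3/2$ on the relevant range, all its duels have $|p_r|\le a_s\le1/(256\kappa)$.

Let $w_s=(\vartheta,(\chi(x))_x)\in\mathbb R^{D_s}$. We have $D_s\le2K$ and $\|w_s\|^2\le\kappa^2+D_s\le T$. A stored pair with $v_r=(z_r,e_{x_r})$ satisfies
$$y_r=\langle v_r,w_s\rangle+b_r+\xi_r,\qquad b_r=\chi(p_r)-\chi(x_r).$$
By (1) and (2), $|b_r|\le4\kappa a_s(|q_r-p_r|+1/K)$, where $q_r$ is the unrounded forecast. Lemma B.4, (8) and $h_s\le1/(HK)$ give
$$h_s\sum_rb_r^2\le C\kappa^6\Lambda\epsilon_s^2\Big(h_sK\Lambda+\frac{h_sm_s}{K^2}\Big)\le\frac{C\kappa^6\Lambda^2}H\epsilon_s^2\le\frac{\epsilon_s^2}{64}.$$
By Lemma B.3, the $b_r$ therefore contribute at most $\epsilon_s/8$ to $|\hat u_i-\langle v_i,w_s\rangle|$. Regularization contributes at most $\sqrt{h_s}\le\epsilon_s/8$. Finally, by (2),
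$$|\langle v_i,w_s\rangle-\langle z_{t,i,o},\vartheta\rangle|\le4\kappa a_s^2\le\epsilon_s/4.$$
This proves (b). The surviving set has diameter at most $3\epsilon_s+2Z_{t,s}\le10\sqrt\Lambda\epsilon_{s+1}$, which is (a) for the next stage.

**Regret.** Work on $\mathcal E$. If $Z_{t,s}\le\epsilon_s/2$, then (b) shows that the best active arm survives stage $s$. Otherwise, the arm with the largest score survives and is worse than the best active arm by at most $\epsilon_s+2Z_{t,s}\le4Z_{t,s}$. In both cases the new diameter is at most $4\epsilon_s+2\bar Z_{t,s}$.

Regard step 3 as stage $S+1$. Every arm entering stage $s$ then satisfies
$$\gamma\Delta_{t,i}\le8\epsilon_s+6\sum_{s'<s}\bar Z_{t,s'}.$$
By (7) and (8), the expected regret of the rounds handed over is at most
$$4+\frac C\gamma\Big(T\epsilon_S+\epsilon_0K^2H\Lambda+\Lambda\sum_{s=1}^S\frac{D_s(\ell_s+j_s)}{\epsilon_s}\Big).$$

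If $Ka_s\le d$, then $D_s\le4d$ and $\ell_s\le4\ell$. As $\epsilon_s=2^{j_s-1}\epsilon_S$, these stages contribute at most $Cd\ell/\epsilon_S$ to the sum. In the other stages $D_s\le4Ka_s$ and $\ell_s\le2H^2\ell$, so together they contribute at most $H^Cd\ell$.

It remains to use $\gamma\ge1/\kappa$ and
$$\tfrac12\min\big\{\epsilon_0,\sqrt{d\ell\Lambda/T}\big\}\le\epsilon_S\le\sqrt{d\ell\Lambda/T}.\qquad∎$$

## C Proofs for the Refined Screening

In this appendix $C_\kappa$ denotes a quantity of the form $e^{\kappa^C}$.

### C.1 Proof of the Quartic Forecasting Lemma

Put $\delta=1/(400\kappa^3)$ and $\rho(x)=\min\{x^4,\delta^2x^2\}$. We build layers of forecasts, each of which contracts the total $\rho$-error of the previous one.

**A linear model around a forecast.** For $\|z\|\le2$ and $|q|\le1$, define the Hilbert space feature
$$\Theta(z,q)=\Big(\frac{z^{\otimes i}}{2^i\sqrt{i!}}\Big)_{i\ge0}\otimes\big(1,\mathbf 1_{[-1,q]}\big),$$
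whose second factor lies in $\mathbb R\oplus L^2[-1,1]$. Its kernel is $e^{\langle z,z'\rangle/4}(2+\min\{q,q'\})$, so $\|\Theta\|\le3$. For Lipschitz $f$,
$$\langle z,\vartheta\rangle^if(q)=\big\langle2^i\sqrt{i!}\,\vartheta^{\otimes i}\otimes(f(-1),f'),\ \Theta(z,q)\big\rangle.\tag{9}$$

The Bernstein polynomial of degree $D$ of $g'$ on $[-2\kappa,2\kappa]$ is $\kappa$-Lipschitz there and lies within $2\kappa^2/\sqrt D$ of $g'$. Its coefficients are at most $\kappa C^D$ in absolute value. Take $D=\lceil4\kappa^4/\delta^2\rceil$, let $P$ be its antiderivative with $P(0)=0$, and put $E=g-P$. On this interval $|E'|\le\delta$, and $E'$ is $2\kappa$-Lipschitz.

Write $u=\langle z,\vartheta\rangle$. By (9), there is a vector $w$ with $\|w\|\le C_\kappa$ such that
$$\langle w,\Theta(z,q)\rangle=P(u)+E(\psi(q))+E'(\psi(q))(u-\psi(q)).$$
This differs from $p(z)=g(u)$ by at most $\min\{\kappa|u-\psi(q)|^2,\,2\delta|u-\psi(q)|\}$. Since $|u-\psi(q)|\le\kappa|p(z)-q|$,
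$$\big(p(z)-\langle w,\Theta(z,q)\rangle\big)^2\le\kappa^6\rho(q-p(z)).\tag{10}$$

**The procedure.** Let $J=\lceil\Lambda\rceil$, $\delta_j=2^{-j}\delta$ and $\eta_j=\delta_j^2/(72\Lambda)$. Each layer $i\in[J]$ keeps vectors $w_{i,0},\dots,w_{i,J}$, initially zero.

Given $z_r$, put $q_r^{(0)}=0$. Layer $i$ forms $\Theta=\Theta(z_r,q_r^{(i-1)})$ and the predictions $\hat p_j=\langle w_{i,j},\Theta\rangle$. It intersects the intervals $[\hat p_j-2\delta_j,\hat p_j+2\delta_j]$ in the order $j=0,1,\dots,J$, for as long as the intersection stays nonempty. Then $q_r^{(i)}$ is the midpoint of the last nonempty intersection, clipped to $[-1,1]$. The output is $q_r=q_r^{(J)}$.

Afterwards, draw $I_r$ uniformly from $[J]$ and update only layer $i=I_r$:
$$w_{i,j}\leftarrow w_{i,j}+\eta_j(y_r-\hat p_j)\Theta\qquad(0\le j\le J).$$
All these steps can be carried out through the kernel.

**One layer.** Fix $i$. Condition on all the $I_r$ and on the outcomes assigned to lower layers. The features of layer $i$ are then deterministic, and its errors $\xi_r=y_r-p(z_r)$ are independent. Consider only the rounds with $I_r=i$, and put $b_r=p(z_r)-\langle w,\Theta\rangle$.

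For each $j$, decompose $w_{i,j}-w=\zeta+\omega$. Initially $\zeta=0$ and $\omega=-w$, and the updates are
$$\zeta\leftarrow(I-\eta_j\Theta\Theta^\top)\zeta+\eta_j\xi_r\Theta,\qquad\omega\leftarrow\omega-\eta_j\beta_{r,j}\Theta,\qquad\beta_{r,j}=\langle\omega,\Theta\rangle-b_r.$$
Thus $\hat p_j-p(z_r)=\langle\zeta,\Theta\rangle+\beta_{r,j}$.

The vector $\zeta$ is a linear combination of the $\xi_r$ with deterministic vector coefficients. The sum of the outer products of these coefficients stays below $\eta_jI$, by induction and
$$\eta_j(I-\eta_j\Theta\Theta^\top)^2+\eta_j^2\Theta\Theta^\top\preceq\eta_jI.$$
Hoeffding's inequality gives $\mathbb P(|\langle\zeta,\Theta\rangle|>\delta_j)\le2e^{-\delta_j^2/(18\eta_j)}=2T^{-4}$. Assume that none of these events occurs.

An update changes $\|\omega\|^2$ by at most
$$-2\eta_j\beta_{r,j}(\beta_{r,j}+b_r)+9\eta_j^2\beta_{r,j}^2\le-\tfrac12\eta_j\beta_{r,j}^2+\eta_jb_r^2.$$
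Consequently,
$$\sum_r\beta_{r,j}^2\le2\|w\|^2/\eta_j+2\sum_rb_r^2.\tag{11}$$

Put $\varepsilon_r^{(i)}=q_r^{(i)}-p(z_r)$, and let $j$ be the first index with $|\beta_{r,j}|>\delta_j$. All earlier intervals contain $p(z_r)$. There are three cases:

- If no such index exists, then $|\varepsilon_r^{(i)}|\le4\delta_J$.
- If $j\ge1$, then $|\varepsilon_r^{(i)}|\le8\delta_j$.
- If $j=0$, then $|\varepsilon_r^{(i)}|\le3\delta+|\beta_{r,0}|\le4|\beta_{r,0}|$.

In every case $\rho(\varepsilon_r^{(i)})\le8^4\sum_j\delta_j^2\beta_{r,j}^2+1/T$. We have $2\cdot8^4\cdot\frac43\delta^2\kappa^6\le\frac1{12}$, so (10) and (11) give
$$\sum_{r:I_r=i}\rho(\varepsilon_r^{(i)})\le C_\kappa\Lambda^2+\frac1{12}\sum_{r:I_r=i}\rho(\varepsilon_r^{(i-1)}).\tag{12}$$

**Contraction.** Now drop the conditioning. Suppose $Y_r\in[0,1]$ is determined before $I_r$ is drawn. Then both
$$\exp\sum_rY_r\Big(\mathbf 1\{I_r=i\}-\frac2J\Big)\quad\text{and}\quad\exp\sum_rY_r\Big(\frac1{2J}-\mathbf 1\{I_r=i\}\Big)$$
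are supermartingales. Each exponent is therefore at most $4\Lambda$, except with probability $T^{-4}$.

Apply the first bound to $\rho(\varepsilon_r^{(i-1)})$ and the second to $\rho(\varepsilon_r^{(i)})$. With $\Sigma_i=\sum_{r\le m}\rho(\varepsilon_r^{(i)})$, inequality (12) becomes
$$\Sigma_i\le C_\kappa\Lambda^3+\Sigma_{i-1}/3.$$
Since $\Sigma_0\le T$, we get $\Sigma_J\le C_\kappa\Lambda^3$. Finally, $x^4\le4\delta^{-2}\rho(x)$ for $|x|\le2$. The total failure probability is at most $2(J+1)T^{-3}+2JT^{-4}\le T^{-2}$. ∎

### C.2 Proof of Theorem 3.3

Fix a level. Its accuracy satisfies $\alpha>\epsilon_0/2\ge1/(H\sqrt d)$, so $\alpha\Gamma\ge H$. It follows that
$$1/K\le1/\Gamma\le\tau\le\alpha/H,\qquad k\le9\alpha\Gamma.\tag{13}$$

Condition on the randomness of the earlier levels. Suppose that every set entering this level contains a best arm, and that all its contrasts have $|p(z)|\le4\alpha$. This holds trivially at the first level. We show that it passes to the next level, except with probability $3T^{-2}$.

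**Step 1 of Algorithm 2.** The test in this step uses no outcomes of the level. Under our conditioning, its rounds and contrasts are therefore deterministic, and the Quartic Forecasting Lemma applies. Put $h=\tau^2/\ell$. By Lemma B.2, the step plays $m\le6d\Lambda/h$ duels.

Let $w=\sum_x(\psi(x)e_x+\psi'(x)e'_x)$, so that $\|w\|^2\le C\kappa^2K$. For a stored triple, with $p_r=p(z_r)$, Taylor's formula gives
$$\psi(x_r)+\psi'(x_r)(y_r-x_r)=\langle z_r,\vartheta\rangle+b_r+\psi'(x_r)(y_r-p_r),\qquad|b_r|\le\kappa^4(x_r-p_r)^2.$$
By (1), the quartic bound, $d\le\Gamma^2$ and (13),
$$h\sum_rb_r^2\le C_\kappa\big(h\Lambda^3+hm/\Gamma^4\big)\le C_\kappa\Lambda^3\tau^2.$$

The terms $\psi'(x_r)(y_r-p_r)$ are martingale differences with ranges of length at most $2\kappa$. Apply Lemma B.3 with $\lambda=1$, $n'=n^2$ and $x=3\Lambda$, and take a union bound over rounds. For all contrasts in all rounds reaching step 2,
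$$\Big|\langle w,X(z)\rangle-\big(\psi(p(z))-\psi(\overline{Q(z)})\big)\Big|^2\le C_\kappa\Lambda^3\tau^2.\tag{14}$$

**Step 2.** Put $h'=\alpha^2/(HK)$. Lemma B.3 gives $\|X(z)\|\le3\sqrt{Th}+1\le5\sqrt T$. By Lemma B.2, this step plays $m'\le12k\Lambda/h'$ duels.

These duels are chosen adaptively, which Lemma B.4 allows. That lemma, together with (1), (13) and (14), shows that at all times
$$\|w\|_N^2=\|w\|^2+\sum\langle w,X\rangle^2\le C_\kappa\big(K\Lambda+m'\Lambda^3\tau^2\big).$$

**Step 3.** In a round reaching this step, every contrast satisfies
$$\langle w,X(z)\rangle^2\le h'\|w\|_N^2\le C_\kappa\big(\Lambda\alpha^2/H+k\Lambda^4\tau^2\big)\le C_\kappa\Lambda^4\alpha^2/H.$$
By (13), (14) and the choice of $H$, we get $|\psi(p(z))-\psi(\overline{Q(z)})|\le\alpha/\kappa$. Hence $|p(z)-\overline{Q(z)}|\le\alpha$.

So a best arm survives, and every survivor has $g(\gamma\Delta_{t,i})\le2\alpha$. All contrasts between survivors then have $|p(z)|\le2\alpha$, which is the hypothesis for the next level.

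**Total cost.** There are at most $2\Lambda$ levels, so all of them succeed with probability at least $1-1/T$. After the last level, (2) bounds the diameter by $4\epsilon_0$. The screening is therefore valid.

On this event, each duel at level $\alpha$ has regret at most $\psi(4\alpha)/\gamma\le4\kappa^2\alpha$. Moreover,
$$\alpha(m+m')\le6d\ell\Lambda H\Gamma+108\Lambda HK\Gamma\le H^Cd^{3/2}\ell.$$
The expected regret of the screening is thus at most $H^Cd^{3/2}\ell$. For our choice of $\epsilon_0$, the additive term in Theorem B.1 satisfies the same bound. ∎

### C.3 Proof of Corollary 3.4

Run SupCal with the input $\kappa_T=\max\{2,\log\log\log T\}$. Use the refined screening if $\ell\le\sqrt d$ and the basic screening otherwise.

For $T$ large in terms of $F$, assumption (B) holds with $\kappa_T$, and $e^{\kappa_T^C}\le\Lambda$. By Theorems 3.2 and 3.3, the additive term is at most
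$$\Lambda^Cd^{3/2}\min\{\ell,\sqrt d\}=\Lambda^C\sqrt{d\ell}\,\sqrt{d^2\min\{\ell,d/\ell\}}\le\Lambda^CT^{-\nu/2}\sqrt{dT\ell}.$$
This is below the leading term once $T\ge T_0(F,\nu)$.

For the lower bound, $1\le\ell\le d$ gives $T/d^2\ge T^\nu$. Fix a $\kappa$ for which $F$ satisfies (B). For large $T$ we have $T/(\kappa d)^2\ge T^{\nu/2}\ge1000$, and Theorem 3.1 applies. ∎
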